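# Sharp Ratios between Feedback Capacities of the Two-User Multiple-Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-user discrete memoryless multiple-access channel (MAC) is studied under the three feedback models of Kosut, Effros, and Langberg. The transmitters observe the channel output (perfect feedback), one shared independent copy of it (independent feedback), or one independent copy each (doubly-independent feedback). There are nine ratios between the sum-capacity under one of these models and that under another or without feedback. The supremum over all finite-alphabet channels is found for eight of them. Independent feedback can double the perfect-feedback sum-capacity, and doubly-independent feedback can triple it, even on channels where perfect feedback is useless. Doubly-independent feedback can be twice as good as independent feedback. It can also be four times worse than independent feedback and two times worse than perfect feedback. The largest gains of the three models over no feedback, and over the Cover–Leung region, are 2, 4, and 4. Each factor is approached as the alphabets grow, and none can be exceeded. The ninth ratio, perfect over independent feedback, is not determined.

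## I. Introduction

Feedback can enlarge the capacity region of a MAC [2]–[4]. To find out why, Kosut, Effros, and Langberg [1] compare perfect feedback (PF) with two models in which the feedback has the statistics of the channel output but independent noise. With independent feedback (IF), the transmitters share one such copy of the output. With doubly-independent feedback (DF), each has its own.

They show that the Cover–Leung (CL) region is achievable in both models. They also show that both can raise the largest rate of a single transmitter above its PF value, because the other transmitter can relay a second look at the input. They call this effect *pooling*. Their results give no example in which the sum-capacities of two feedback models differ, none in which perfect feedback wins, and none that separates IF from DF. We address the quantitative form of these problems.

**Question 1.** *By what factor can one feedback model outperform another, and by what factor can it outperform the CL region?*

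Repetition and the cut-set bound give simple upper bounds (Proposition 1). Our main result (Theorem 2) is that, for two-user channels with finite alphabets, all of these bounds are tight except possibly the one for PF over IF. They are tight already for the sum-capacity. The proof uses four families of channels.

In the first (Theorem 7), perfect feedback does not enlarge the capacity region, yet IF asymptotically doubles the sum-capacity and DF triples it. The third look is a transmitter's look at its *own* data. In the second (Theorem 8), both independent models approach four times the CL sum-rate, and twice the single-rate capacities. This shows exactly how much room there is above the achievability results of [1]. In the third (Theorem 9), the transmitters need two looks at each input in order to coordinate the next one, and DF is twice as good as IF. In the fourth (Theorem 10), feedback has a significant effect only if the transmitters see the same noise. There PF and IF are two and four times as good as DF.

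Both independent models are instances of generalized feedback [5]. The gain from perfect feedback on Gaussian MACs is bounded in [6], [7]. Improvements on the CL region appear in [4], [8], [9], and a related switched model is studied in [10]. We are not aware of a published determination of the ratios above.

Several of our ingredients are borrowed. Channels that erase all but a sparse random set of input pairs come from Noorzad et al. [11]. The word *lock* follows Yao and Jafar [12], who use a related channel to find the largest gain from non-signaling assistance. Our converses build on the dependence balance of Hekstra and Willems [13], used with extra genie outputs as in [14], [15], and on the rectangle property of communication protocols [16]. The comparison of two looks in Appendix B follows the relay converse of El Gamal, Gohari, and Nair [17]. Example 3 uses Shamir's secret sharing [18], and Example 4 retransmits noise in the spirit of [4].

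## II. Model

*Notation:* Logarithms are base 2, $[1:n]=\{1,\dots,n\}$, and $X^i=(X_1,\dots,X_i)$. The pair $(j,k)$ ranges over $\{(1,2),(2,1)\}$. The symbol $\mathsf e$ denotes an erasure.

A MAC is a conditional distribution $p(y|x_1,x_2)$ on finite alphabets. At time $i$ it produces three outputs $Y_i,Y_i',Y_i''$, drawn independently from $p(\cdot|X_{1i},X_{2i})$. The receiver sees $Y^n$. The messages $M_1,M_2$ are independent and uniform. The input $X_{ji}$ is a function of $M_j$ and of the feedback that transmitter $j$ received before time $i$. As in [1], there are four models.

- NF: there is no feedback.
- PF: both transmitters receive $Y_i$.
- IF: both transmitters receive $Y_i'$.
- DF: transmitter 1 receives $Y_i'$ and transmitter 2 receives $Y_i''$.

Let $\mathcal C_{\rm A}$ be the capacity region of model A under vanishing average error. The region $\mathcal R_{\rm CL}$ consists of the rate pairs with
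$$R_j\le I(X_j;Y|X_k,U),\qquad R_1+R_2\le I(X_1,X_2;Y)$$
for some $p(u)p(x_1|u)p(x_2|u)$. Write $\Sigma_{\rm A}$ and $\Sigma_{\rm CL}$ for the largest sum-rates in these regions. Define
$$\rho({\rm A},{\rm B})=\sup \Sigma_{\rm A}/\Sigma_{\rm B},$$
where the supremum is over all MACs with $\Sigma_{\rm NF}>0$.

## III. The largest ratios between the models

**Proposition 1.** *For every MAC,*
$$\mathcal C_{\rm NF}\subset\mathcal R_{\rm CL}\subset\mathcal C_{\rm PF}\cap\mathcal C_{\rm IF}\cap\mathcal C_{\rm DF},\tag{1}$$
$$\mathcal C_{\rm PF}\subset2\,\mathcal C_{\rm NF},\qquad \mathcal C_{\rm IF}\cup\mathcal C_{\rm DF}\subset4\,\mathcal C_{\rm NF},\tag{2}$$
$$\mathcal C_{\rm IF}\subset2\,\mathcal C_{\rm PF},\qquad\mathcal C_{\rm DF}\subset3\,\mathcal C_{\rm PF},\qquad\mathcal C_{\rm DF}\subset2\,\mathcal C_{\rm IF}.\tag{3}$$

*Proof:* For the first inclusion in (1), take $U$ to be the time-sharing variable. The second is [3] together with [1, Theorem 1].

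Let $C_j=\max_{p(x_j),x_k}I(X_j;Y|X_k=x_k)$. The cut-set bound [1, Proposition 3] states that $R_j\le I(X_j;Y,Y_k|X_k)$ for some input distribution, where $Y_k$ is the feedback to transmitter $k$. This is at most $C_j$ for PF and at most $2C_j$ for IF and DF. Time-sharing achieves $(C_1/2,C_2/2)$ without feedback, which gives (2).

For (3), repeat each input. With perfect feedback, two repetitions supply the outputs $Y,Y'$ needed by an IF code, and three supply those needed by a DF code. With independent feedback, two repetitions supply $Y',Y''$. ∎

**Theorem 2.** *The values of $\rho({\rm A},{\rm B})$ are as follows. Each exact entry is also the least $c$ such that region A lies in $c$ times region B for every MAC.*

| | B = NF or CL | B = PF | B = IF | B = DF |
|---|---|---|---|---|
| A = PF | 2 | 1 | at most 2 | 2 |
| A = IF | 4 | 2 | 1 | 4 |
| A = DF | 4 | 3 | 2 | 1 |

*Proof:* Proposition 1 gives the inclusions, and hence the upper bounds. Theorems 7–10, combined with Proposition 1, give families of channels whose sum-rates, divided by $\Sigma_{\rm NF}$, have the following limits.

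| | CL | PF | IF | DF |
|---|---|---|---|---|
| Example 1 | 1 | 1 | 2 | 3 |
| Example 2 | 1 | 2 | 4 | 4 |
| Example 3 | 1 | 1 | 1 | 2 |
| Example 4 | 1 | 2 | 4 | 1 |

Every exact entry of the first table is a ratio within a row of the second. ∎

## IV. Locks

The examples depend on a large integer $s$, and asymptotic notation refers to $s\to\infty$. Put $b=2s^2$ and $L=\lceil\sqrt s\rceil$, and let $\mathbb F$ be the field with $2^s$ elements.

A *block* is an element of $\{0,1\}^b$. A *list* $\mathbf d=(\mathbf d[1],\dots,\mathbf d[L])$ consists of $L$ blocks, and $\mathbf d[1]$ is its *head*. A single block is treated as a list by appending zero blocks. A *tag* is an element of $\mathbb F^2$. Note that $L$ tags take only $o(b)$ bits.

A lock lets data through only if a function $g$ of both inputs equals a given tag. The lemmas of this section say that this is hard to arrange when both inputs are unpredictable. They are proved in Appendix A.

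**Lemma 3.** *For large $s$ there is a tag-valued function*
$$g(\mathbf d_1,\mathbf d_2)=g_1(\mathbf d_1[1],\mathbf d_2)+g_2(\mathbf d_1,\mathbf d_2[1])$$
*with the following property. Let $\mathbf D_1,\mathbf D_2$ be independent. Suppose that, for some $(j,k)$, neither $\mathbf D_j[1]$ nor $\mathbf D_k$ takes any value with probability above $2^{-3s}$. Then $\mathbb P(g(\mathbf D_1,\mathbf D_2)=\tau)\le2^{1-2s}$ for every tag $\tau$.*

Fix such a $g$. In the converses, $\Omega_1,\Omega_2$ are private variables, $T$ is a public record, and
$$\Phi(T)=I(\Omega_1;\Omega_2|T).$$

**Definition 1.** A *conversation given $T$* is a finite sequence of variables, each of which is a function of $T$, its predecessors, and just one of $\Omega_1,\Omega_2$.

**Lemma 4.** *For any $Z$, $\Phi(T,Z)\le\Phi(T)+H(Z|T)$. If $Z$ is a conversation given $T$, then $\Phi(T,Z)\le\Phi(T)$. Both statements hold for each value of $T$ separately.*

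**Definition 2.** Let the list $\mathbf D_j$ be a function of $(\Omega_j,T)$, let the tag $\tau$ be a function of $T$, and let $E=\mathbf 1(g(\mathbf D_1,\mathbf D_2)=\tau)$.

- A list or head is *light* if its realized value has conditional probability at most $2^{-4s}$ given $T$. Otherwise it is *heavy*.
- The outcome is *costly* if $E=1$, both lists are light, and at least one head is light.
- The *audit* consists of four bits telling which lists and heads are light, followed by $E$. If the outcome is costly, it also contains both heads and the values of $g_1$ and $g_2$.

Given $T$, each list or head has fewer than $2^{4s}$ heavy values. A list with a light head is light.

**Lemma 5.** *For large $s$, the audit $Z$ satisfies*
$$\Phi(T,Z)\le\Phi(T)+3-2s\,\mathbb P(\text{costly}).$$

**Lemma 6.** *Let $D_1,D_2$ be blocks and $\tau$ a tag, with $(D_1,\tau)$ independent of $D_2$. Let $G=D_1$ if $g(D_1,D_2)=\tau$, and $G=\mathsf e$ otherwise. Then $H(D_2,G)\le b+O(s)$.*

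We also need a component that carries data known to both transmitters and little else. The *comparator* takes $U_1,U_2\in\{0,1\}^{2b}$. Its output $V$ consists of both strings up to and including the first position where they differ, or both in full if they agree. Given either input, $V$ has at most $2b+1$ values. For independent inputs, therefore,
$$H(V)=I(U_1;V)+H(V|U_1)\le H(V|U_2)+H(V|U_1)\le2\log(2b+1).\tag{4}$$

## V. Doubly-independent feedback may triple the capacity where perfect feedback is useless

**Example 1** (Receipt MAC). Transmitter $j$ inputs a data list $\mathbf D_j$, a preview list $\mathbf P_j$, a spare block $B_j$, tags $\tau_j[1],\dots,\tau_j[L]$, a note $\nu_j\in[1:L]$, and a comparator input $U_j$. The channel draws $S$ uniformly from $[1:L]$. It outputs $S$, both notes, $V$, and, for each $(j,k)$:

- the block $\mathbf D_j[S]$;
- the *receipt* $\big(g(\mathbf D_j[S],\mathbf P_k[l])\big)_{l\in[1:L]}$;
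- the symbol $G_j$, equal to $B_j$ if $g(B_j,\mathbf D_k[S])=\tau_j[S]$ and to $\mathsf e$ otherwise.

A receipt lets a transmitter resend a block that has just appeared in its feedback. With perfect feedback, the receiver already has that block.

**Theorem 7.** *For Example 1, $\mathcal C_{\rm PF}=\mathcal C_{\rm NF}$, and*
$$\Sigma_{\rm NF}\le2b+o(b),\qquad\Sigma_{\rm IF}\ge4b-o(b),\qquad\Sigma_{\rm DF}\ge6b-o(b).$$

*Proof:* Take a PF code and let $\Omega_j=M_j$. Given $(Y^{i-1},S_i)$, the output $Y_i$ is a conversation. The two selected blocks come first. After them, each receipt, each $G_j$, and each note depends on one transmitter only. The comparator reveals bits of $U_1$ and $U_2$ alternately until they differ.

Since $S_i$ is independent of the messages and the past, Lemma 4 gives $I(M_1;M_2|Y^i)=0$ for all $i$. Thus the inputs at time $i$ are independent given $Y^{i-1}$. Moreover,
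$$I(M_j;Y^n|M_k)\le\sum_iI(X_{ji};Y_i|X_{ki},Y^{i-1}),\qquad I(M_1,M_2;Y^n)\le\sum_iI(X_{1i},X_{2i};Y_i|Y^{i-1}).$$
By Fano's inequality the rates lie in $\mathcal C_{\rm NF}$, with $(i,Y^{i-1})$ as the time-sharing variable.

For independent inputs, Lemma 6 gives $H(\mathbf D_k[S],G_j|S)\le b+O(s)$. The receipts and notes have entropy $o(b)$, and so does $V$ by (4). Hence $I(X_1,X_2;Y)=H(Y|S)\le2b+o(b)$.

For achievability, transmitter $j$ encodes its message as a sequence of lists $\mathbf D_{ji}$ and previews $\mathbf P_{ji}=\mathbf D_{j,i+1}$. Let $S_{ji}$ be the index in its feedback at time $i$.

At time $i+1$, it sends the note $S_{ji}$ and the spare block $\mathbf D_{ji}[S_{ji}]$. As tags it uses the receipt for this block from its feedback. The lock then opens for every value of $S$.

At time $i+2$, both transmitters know $S_{1i}$ and $S_{2i}$. Both also know the pair $(\mathbf D_{1i}[S_{2i}],\mathbf D_{2i}[S_{1i}])$, since each owns one block and saw the other. They send this pair through the comparator.

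The receiver therefore learns $S_i,S_{1i},S_{2i}$ and the blocks of both lists at these indices. Each transmitter now faces a memoryless channel on which uniform lists achieve the rate $b\,\mathbb E|\{S_i,S_{1i},S_{2i}\}|$. This equals $b(2-1/L)$ for IF and is at least $b(3-3/L)$ for DF. ∎

## VI. The Cover–Leung region may be loose by a factor of four

**Example 2** (Locked selection MAC). Transmitter $j$ inputs $\mathbf D_j,\mathbf P_j,\nu_j,U_j$ as in Example 1. Transmitter 1 also inputs tags $\tau[1],\dots,\tau[L]$. The output contains a uniform $S\in[1:L]$, the notes, $V$, and the tags $g(\mathbf P_1[l],\mathbf P_2[l])$ for all $l$. It also contains the pair $(\mathbf D_1[S],\mathbf D_2[S])$ if $g$ maps this pair to $\tau[S]$, and $\mathsf e$ otherwise.

**Theorem 8.** *For Example 2, $\Sigma_{\rm CL}\le b+o(b)$. Under both IF and DF, the pair $R_1=R_2=(2-1/L)b$ is achievable.*

*Proof:* We have $\Sigma_{\rm CL}\le\max[H(Y|S,X_2)+H(Y|S,X_1)]$, where the maximum is over independent inputs. The notes, the output tags, and $V$ contribute $o(b)$. Let $G$ equal $\mathbf D_1[S]$ if the lock opens and $\mathsf e$ otherwise. By Lemma 6, the locked pair contributes at most
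$$H(G|\mathbf D_2[S],S)+H(\mathbf D_2[S]\,|\,S)\le b+O(s).$$

For achievability, the transmitters preview their next lists, and transmitter 1 returns the resulting tags one step later. The lock then always opens. The notes and the comparator deliver $\mathbf D_{ji}[S_{ki}]$ as in Theorem 7. The receiver thus sees each list at two independent indices. ∎

In particular, the single-rate gain of [1, Theorem 5] can approach the factor 2 allowed by the cut-set bound.

## VII. Doubly-independent feedback may be twice as good as independent feedback

**Example 3** (Two-share MAC). Transmitter $j$ inputs a list $\mathbf D_j$. Transmitter 1 also inputs a tag $\tau$, and transmitter 2 a note $\nu\in\mathbb F^2$. Write $\mathbf d^+=(\mathbf d[2],\dots,\mathbf d[L],0)$ for the shift of a list.

The output always contains $\nu$ and $E=\mathbf 1(g(\mathbf D_1,\mathbf D_2)=\tau)$. If $E=1$, it also contains both heads and the *share* $(\sigma,u+\sigma v)$. Here $(u,v)=g(\mathbf D_1^+,\mathbf D_2^+)$, and the noise $\sigma$ is uniform on $\mathbb F$.

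Two shares with distinct $\sigma$ reveal the next tag. With a common feedback signal, the transmitters can obtain a second share by repeating their inputs, but this halves the rate. The converse below shows that no code does substantially better.

**Theorem 9.** *For Example 3,*
$$\Sigma_{\rm NF}\ge b,\qquad\Sigma_{\rm PF},\Sigma_{\rm IF}\le b+O(s),\qquad\Sigma_{\rm DF}\ge2b-o(b).$$

*Proof:* If $\mathbf D_2$ is fixed, transmitter 1 can compute the tag itself. Hence $\Sigma_{\rm NF}\ge b$.

*Achievability for DF.* Each transmitter forms a list of $L-1$ data blocks behind a zero head. It sends this list and its successive shifts at times $2,4,\dots,2L$. The note at time 1 is $g_1(0,\mathbf D_2)$, from which transmitter 1 computes the first tag. For $1\le l<L$, the note at time $2l+1$ is the share that transmitter 2 received at time $2l$. Transmitter 1 then holds two shares, and it computes the next tag unless their values of $\sigma$ coincide.

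A second such run, delayed by one step, uses the remaining list and note slots. Thus $2L+1$ channel uses deliver $2(L-1)$ blocks per transmitter, except with probability at most $2L2^{-s}$. Regard this procedure as one use of a MAC without feedback. By Fano's inequality, uniform inputs to it achieve $b-o(b)$ bits per transmitter per original channel use.

*Converse for PF and IF.* Let $\Omega_j=M_j$, and let $\Gamma$ be the sequence of all noise values $\sigma$ in the feedback. Put $T_i=(\Gamma,Z^{i-1})$, where $Z_i$ lists the following in order:

1. the tag and the note;
2. the audit, given the record so far;
3. each list that is heavy, and both heads if $E_i=1$;
4. the share in the feedback, if $E_i=1$.

The record determines the feedback, so $X_{ji}$ is a function of $(M_j,T_i)$.

Let $\pi_i$ be the probability of a costly outcome. Let $\lambda_i$ be the probability that $E_i=1$ and both lists are light. Items 1 and 3 are conversations. Item 4 raises $\Phi$ by at most $s$ when both lists are light. Otherwise one list is public, so item 4 is a conversation. Since $\Phi(T_1)=0$, Lemmas 4 and 5 give
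$$0\le\Phi(T_{n+1})\le\sum_i(3-2s\pi_i+s\lambda_i).\tag{5}$$

Let $\ell_i\in\{0,1,2\}$ be the number of light heads. Then
$$E_i\ell_i\le1+2\cdot\mathbf 1(\text{costly})-\mathbf 1(E_i=1,\text{ both lists light}).\tag{6}$$
Indeed, if the last indicator is zero, then $E_i\ell_i\le1$. If it is one, then either $\ell_i=0$ or the outcome is costly. Together, (5) and (6) give $\sum_i\mathbb E[E_i\ell_i]\le n(1+3/s)$.

Apart from the light heads, $Z_i$ can be described with $O(s)$ bits given $T_i$. Therefore
$$H(Z^n|\Gamma)\le n\big(b(1+3/s)+O(s)\big)=n(b+O(s)).$$
The receiver's output is determined by $Z^n$ and its own shares, and $\Gamma$ is independent of the messages. Hence $I(M_1,M_2;Y^n)\le H(Z^n|\Gamma)+2sn$. Fano's inequality completes the proof. ∎

## VIII. Independent feedback may be four times as good as doubly-independent feedback

Let $\tau^*$ be the most frequent value of $g$ on pairs of blocks, and let $\mathcal G$ be the set of pairs with this value. Then $|\mathcal G|\ge2^{2b-2s}$. If $(N_1,N_2)$ is uniform on $\mathcal G$, it follows that
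$$H(N_1,N_2)\ge2b-2s,\qquad H(N_j|N_k)\ge b-2s.\tag{7}$$
A *random hash* is a function drawn uniformly from all maps $\{0,1\}^b\to\{0,1\}^{b/2}$.

**Example 4** (Masked hashing MAC). Transmitter $j$ inputs blocks $A_j,D_j$ and a symbol $U_j$. The noise consists of $(N_1,N_2)$ uniform on $\mathcal G$ and random hashes $F_1,F_2$, these three being independent. Let $E=\mathbf 1((D_1,D_2)\in\mathcal G)$. Let $\bar D_j=D_j$ if $E=1$, and $\bar D_j=0$ otherwise. The output is $(E,K_1,K_2,W_1,W_2,V)$, where
$$K_j=A_j\oplus N_j,\qquad W_j=(F_j,F_j(\bar D_j)),\qquad V=\begin{cases}U_1,&U_1=U_2,\\ \mathsf e,&\text{otherwise.}\end{cases}$$
The alphabet of $U_j$ is that of $(K_1,K_2,W_1,W_2)$.

A common feedback signal gives the transmitters a pair that opens the lock, and a second look that they can forward together. Separate signals give them neither.

**Theorem 10.** *For Example 4,*
$$\Sigma_{\rm IF}\ge2b-2,\qquad\Sigma_{\rm PF}\ge b-1,\qquad\Sigma_{\rm DF}\le b/2+O(s).$$

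*Proof:* Under IF, transmitter $j$ encodes its message as a sequence of blocks $A_{ji}$. At time $i+1$ it sends $D_{j,i+1}=K'_{ji}\oplus A_{ji}=N'_{ji}$, so the lock opens. Both transmitters always set $U_j$ to the value of $(K_1',K_2',W_1',W_2')$ in their latest feedback.

The receiver learns $K'_{ji}$ and two independent hashes of $K'_{ji}\oplus A_{ji}$. This defines a memoryless MAC with inputs $A_1,A_2$. The expected number of values of $A_j$ consistent with its output is at most $1+(2^b-1)2^{-b}\le2$. Thus $A_j$ has conditional entropy at most one bit, and uniform inputs achieve $R_1=R_2=b-1$.

The PF bound follows from (3). The DF bound is proved in Appendix B. ∎

## IX. Conclusions and open problems

The gains found in [1] can be as large as the elementary bounds allow, even in sum-rate. The two independent models, which those results treat alike, can differ by factors of up to 2 in one direction and 4 in the other.

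The value of $\rho({\rm PF},{\rm IF})$ is not determined here. Our examples are artificial and have large alphabets, so it is natural to ask for the largest ratios at a fixed alphabet size. We also do not determine which full vectors of four sum-capacities are possible.

## Appendix A: Proofs of Lemmas 3–6

*Proof of Lemma 3:* Choose all values of $g_1,g_2$ independently and uniformly, and put $m=2^{3s}$. Fix $(j,k)$, a tag $\tau$, a set of $m$ lists with distinct heads for transmitter $j$, and a set of $m$ lists for transmitter $k$.

Given $g_k$, the $m^2$ values of $g$ on the product of these sets are independent and uniform. By the Chernoff bound, more than a fraction $2^{1-2s}$ of them equal $\tau$ with probability at most
$$\exp(-m^22^{-2s}/3)=\exp(-m2^s/3).$$
There are at most $2^{1+2s+2Lbm}$ choices of the fixed objects, and $Lb=o(2^s)$. So for large $s$, some $g$ avoids all these events.

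A distribution with no mass above $1/m$ is a mixture of uniform distributions on $m$-element sets. Apply this to $\mathbf D_k$ and to $\mathbf D_j[1]$. Complete each head in such a set to a list, drawn from the conditional law of $\mathbf D_j$ given that head. This writes the law of $(\mathbf D_1,\mathbf D_2)$ as a mixture of uniform laws on product sets of the kind above. ∎

*Proof of Lemma 4:* The first claim follows from $I(\Omega_1;\Omega_2|T,Z)\le I(\Omega_1;\Omega_2,Z|T)$.

For the second, condition on a value of $T$. Let $P$ be the law of $(\Omega_1,\Omega_2)$ and $\tilde P$ the product of its marginals. Each event $\{Z=z\}$ is a product set, so $\tilde P(\cdot|z)$ is a product law. Mutual information is the least divergence from a product law. The chain rule for divergence therefore gives
$$I(\Omega_1;\Omega_2)=D_{\rm KL}(P\|\tilde P)\ge D_{\rm KL}(P_Z\|\tilde P_Z)+I(\Omega_1;\Omega_2|Z).\tag{8}$$
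∎

*Proof of Lemma 5:* Condition on a value of $T$, and let $\pi$ be the probability of a costly outcome. The four bits form a conversation, and $E$ raises $\Phi$ by at most 1.

Three values of these five bits are costly. Condition on one whose probability is at least $2^{-s}$. Each light list or head then has no mass above $2^{-3s}$. The rest of the audit is a conversation, and under $P$ its last two entries sum to $\tau$. Under $\tilde P$ this has probability at most $2^{1-2s}$, by Lemma 3. So the divergence subtracted in (8) is at least $2s-1$.

Such values have total probability at least $\pi-3\cdot2^{-s}$. On all other values, the rest of the audit does not increase $\Phi$. The total change is thus at most
$$1-(2s-1)(\pi-3\cdot2^{-s})\le3-2s\pi.$$
Averaging over $T$ proves the lemma. ∎

*Proof of Lemma 6:* Take $\Omega_j=D_j$ and $T=\tau$. Then $\Phi(T)=0$, so Lemma 5 gives $\mathbb P(\text{costly})\le3/(2s)$.

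Describe $\tau$ and the first five bits of the audit, using $2s+5$ bits. The pair $(D_2,G)$ then has at most $2^b$ values if $E=0$. It has at most $2^{b+4s}$ values if some block is heavy, and at most $2^{2b}$ if the outcome is costly. Hence
$$H(D_2,G)\le b+6s+5+3b/(2s)=b+O(s).$$
∎

## Appendix B: Proof of the converse in Theorem 10

We first show that a hash loses little of its value when it is correlated with its argument and with side information.

**Lemma 11.** *Let $D$ be a random block, $Q$ a discrete variable, and $F,F''$ random hashes. Suppose $F$ is independent of $(D,Q)$, and let $\beta=I(F'';D,Q)$. With $W=(F,F(D))$ and $W''=(F'',F''(D))$,*
$$I(D;W|Q)\le I(D;W''|Q)+\log(\beta+3)+2\log(b+1).$$

*Proof:* For each value of $Q$, rank the blocks by decreasing conditional probability. Give a block of rank $r$ the level $\lfloor\log r\rfloor$, and let $\Lambda\in\{0,\dots,b\}$ be the level of $D$. Level $\lambda$ has at most $2^\lambda$ blocks, each of probability at most $2^{-\lambda}$. Hence $H(D|Q)\ge\mathbb E\Lambda$, and
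$$I(D;W|Q)=H(F(D)|F,Q)\le\mathbb E\min\{\Lambda,b/2\}+\log(b+1).\tag{9}$$

Let $\kappa$ count the other blocks at level $\Lambda$ that $F''$ maps to $F''(D)$. Put $\mu=\max\{1,2^{\Lambda-b/2}\}$. If $F''$ were independent of $(D,Q)$, then given $(D,Q)$ we would have
$$\mathbb E\,2^\kappa\le(1+2^{-b/2})^{2^\Lambda}\le e^\mu,$$
and so $\mathbb E\,2^{\kappa/\mu}\le e$ by Jensen's inequality.

The Donsker–Varadhan inequality states that $\mathbb E_Pf\le D_{\rm KL}(P\|\tilde P)+\log\mathbb E_{\tilde P}2^f$. Under the true law it gives $\mathbb E[\kappa/\mu]\le\beta+\log e$. Since $1+\kappa\le\mu(1+\kappa/\mu)$,
$$H(D|W'',Q)\le\log(b+1)+\mathbb E\log(1+\kappa)\le\log(b+1)+\mathbb E\log\mu+\log(\beta+3).$$
Subtract this from $H(D|Q)\ge\mathbb E\Lambda$, use $\Lambda-\log\mu=\min\{\Lambda,b/2\}$, and compare with (9). ∎

Now fix a DF code. Primes and double primes mark the components of $Y'$ and $Y''$. The components $E$ and $V$ are the same in all three outputs. Let $\Xi'$ and $\Xi''$ collect all the noise of $Y'^n$ and $Y''^n$, and define
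$$I_1=I(M_1;Y''^n,M_2,\Xi'),\qquad I_2=I(M_2;Y'^n,M_1,\Xi'').$$
We prove
$$I_1+I_2\le n(b/2+O(s)),\tag{10}$$
$$I(M_j;Y^n)\le I_j+nO(s).\tag{11}$$
By Fano's inequality, these imply the DF bound.

*Proof of (10).* Let $\Gamma$ consist of $N_1'^n$, $N_2''^n$, and all hashes in both feedback signals. Let $\Omega_1=(M_1,N_1''^n)$ and $\Omega_2=(M_2,N_2'^n)$. These are independent given $\Gamma$. Put $T_i=(\Gamma,Z^{i-1})$, where $Z_i$ lists:

1. the audit of $D_{1i},D_{2i}$ with tag $\tau^*$, given $T_i$;
2. the bit $\mathbf 1(U_{1i}=U_{2i})$;
3. the values $F''_{1i}(\bar D_{1i})$, $F'_{2i}(\bar D_{2i})$, $K''_{1i}$, and $K'_{2i}$.

By induction, the past feedback of transmitter $j$ is a function of $(M_j,T_i)$, and hence so is $X_{ji}$. Item 3 is therefore a conversation given what precedes it.

Let $\pi_i$ be the probability of a costly outcome, which here means that $E_i=1$ and both blocks are light. Lemmas 4 and 5 give $0\le\Phi(T_{n+1})\le\sum_i(4-2s\pi_i)$. Thus
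$$\sum_i\pi_i\le2n/s.\tag{12}$$

The triple $(Y''^n,M_2,\Xi')$ is a function of $(Z^n,\Gamma,\Omega_2)$, and $M_1$ is independent of $(\Gamma,\Omega_2)$. Hence
$$I_1\le\sum_iI(M_1;Z_i|T_i,\Omega_2).$$

Let $\tilde Z_i$ be $Z_i$ without $K''_{1i}$, and let $\alpha_{ji}=\mathbb P(E_i=1,\ D_{ji}\text{ light})$. Given $(T_i,\Omega_2)$, items 1 and 2 have entropy at most $6+b\pi_i$, and they determine $F'_{2i}(\bar D_{2i})$ and $K'_{2i}$. The value $F''_{1i}(\bar D_{1i})$ takes at most $b/2$ bits if $E_i=1$ and $D_{1i}$ is light, and at most $4s$ bits otherwise. So
$$H(\tilde Z_i|T_i,\Omega_2)\le6+4s+b\pi_i+(b/2)\alpha_{1i}.$$

The tuple $(M_1,T_i,\Omega_2,\tilde Z_i)$ determines $A_{1i}$. It is a function of $(M_1,\Omega_2,\Gamma,N_1''^{\,i-1})$, so it is independent of $N''_{1i}$ given $N''_{2i}$. By (7),
$$I(M_1;K''_{1i}|T_i,\Omega_2,\tilde Z_i)\le b-H(N_1|N_2)\le2s.$$

The symmetric bounds hold for $I_2$, and $\alpha_{1i}+\alpha_{2i}\le1+\pi_i$. Adding them gives
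$$I_1+I_2\le n(b/2+12s+12)+\tfrac52b\sum_i\pi_i.$$
Together with (12) and $b=2s^2$, this proves (10).

*Proof of (11).* By symmetry, take $j=1$. Let
$$J=(\Xi',A_2^n,D_2^n,E^n,V^n).$$
Then $(M_1,J)$ determines $Y'^n$ and $X_1^n$. Moreover, $V_i$ is determined by $U_{1i}$ and one bit. Proceeding in time order, we obtain
$$H(J|M_1,\Xi')\le n(2b+2).\tag{13}$$

The receiver's noise is independent of the messages and of both feedback signals. Its component $W_2^n$ is generated from $J$ and this noise. By (7), the components $(K_1^n,K_2^n)$ add at most $2sn$ bits of information. Dropping the transmitter index 1 from $W$, $F$, and $\bar D$, we have
$$I(M_1;Y^n)\le I(M_1;J,W^n)+2sn,\qquad I(M_1;J,W''^n)\le I_1.\tag{14}$$
The second inequality holds because $(J,W''^n)$ is a function of $(Y''^n,M_2,\Xi')$.

Let $Q_i=(J,W''^{\,i-1},W_{i+1},\dots,W_n)$. Replacing $W_i$ by $W_i''$ one index at a time gives
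$$\begin{aligned}I(M_1;J,W^n)-I(M_1;J,W''^n)&=\sum_i\big[I(M_1;W_i|Q_i)-I(M_1;W''_i|Q_i)\big]\\&\le\sum_i\big[I(\bar D_i;W_i|Q_i)-I(\bar D_i;W''_i|Q_i)\big].\end{aligned}\tag{15}$$
Here we used that $\bar D_i$ is a function of $(M_1,J)$ and that $F_i$ is independent of $(M_1,Q_i)$.

Let $\beta_i=I(F''_i;\bar D_i,Q_i)$. The pair $(\bar D_i,Q_i)$ is a function of $(M_1,J,F''^{\,i-1})$ and the receiver's independent hashes. The hashes $F''_i$ are independent of one another and of $(M_1,\Xi')$. Hence, by (13),
$$\sum_i\beta_i\le I(F''^n;M_1,J)=I(F''^n;J|M_1,\Xi')\le n(2b+2).$$
By Lemma 11 and the concavity of the logarithm, the right side of (15) is at most $n[\log(2b+5)+2\log(b+1)]$. Combining this with (14) proves (11). ∎
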